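# Minimax Dynamic Regret in Non-Stationary Linear Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider episodic linear Markov decision processes whose rewards and transitions drift with total variation $\Delta$. For feature dimension $d$, horizon $H$ and $K$ episodes, Touati and Vincent (2020) bound the dynamic regret by $\widetilde O(d^{5/4}H^2\Delta^{1/4}K^{3/4})$. The best later bound that we know of, due to Wei and Luo (2021), has leading term $d^{4/3}H^2\Delta^{1/3}K^{2/3}$. We give a polynomial-time algorithm with dynamic regret
$$\widetilde O\big(d^{2/3}H^{4/3}\Delta^{1/3}K^{2/3}+dH^{3/2}\sqrt K\big)$$
whenever $K/(1+\Delta)$ exceeds a fixed polynomial in $d$ and $H$, and we prove a lower bound that matches it in all four parameters. A simpler version attains $\widetilde O(dH^{5/3}\Delta^{1/3}K^{2/3}+d^{3/2}H^2\sqrt K)$ with no condition on $K$. Both rates hold for adversarial initial states if $\Delta$ is known, and for i.i.d. initial states if it is not. We also obtain the optimal rate $\widetilde O(d^{2/3}\Delta^{1/3}K^{2/3}+d\sqrt K)$ for linear bandits with changing decision sets.

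## 1 Introduction

An agent that explores a large state space has to generalize from the states it has seen. Linear Markov decision processes (MDPs) are a standard model in which this can be done provably: rewards and transitions are linear in a known $d$-dimensional feature map. Optimistic least-squares value iteration (LSVI) has regret $\widetilde O(d^{3/2}H^2\sqrt K)$ in this model (Jin et al., 2020). Variance weighting lowers this to the minimax rate $\widetilde O(dH^{3/2}\sqrt K)$ for large $K$ (He et al., 2023; Agarwal et al., 2023).

Less is known when the MDP changes between episodes, subject to a variation budget $\Delta$. Touati and Vincent (2020) discount old data and Zhou et al. (2022) discard it periodically. Both obtain dynamic regret $\widetilde O(d^{5/4}H^2\Delta^{1/4}K^{3/4})$. Wei and Luo (2021) reach the right exponents of $\Delta$ and $K$ by detecting changes, at the price of a factor $d^{4/3}H^2$. The right dependence on $d$ has remained open even for linear bandits with changing decision sets. There the best upper bound scales as $d^{5/6}$ (Hu et al., 2026) and the lower bound as $d^{2/3}$ (Cheung et al., 2019).

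In this paper we show that the minimax factor for linear MDPs is $d^{2/3}H^{4/3}$. Our algorithm, OPT-MLSVI, is an optimistic multi-scale form of LSVI that restarts periodically.

A better stationary analysis does not suffice for this result, because least squares can magnify a drift of size $D$ into a prediction error of order $\sqrt d\,D$. We avoid this loss by adding time features, which make the drifting model exactly stationary in a larger space. Each regression accepts only the samples on which it is uncertain, and this keeps the effective dimension of the larger space at $\widetilde O(d)$. The resulting confidence intervals have the usual total width. They are valid up to an additive error $O(D\log K)$, and computing them does not require knowledge of $D$.

## 2 Problem Statement

### 2.1 Notation

We write $[n]=\{1,\dots,n\}$, $\|x\|$ for the Euclidean norm, $\|x\|_A^2=x^\top Ax$, and $x_+=\max\{x,0\}$. The map $\mathrm{clip}$ is the projection onto $[0,1]$. For an $\mathbb R^d$-valued signed measure $\mu$, let
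$$\|\mu\|=\sup_{\|g\|_\infty\le1}\Big\|\int g\,d\mu\Big\|.$$
The symbol $\lesssim$ hides absolute constants. We fix $K\ge2$ and $\delta\in(0,1)$, and set
$$\iota=\log\frac{4dHK}{\delta},\qquad \ell=\lceil\log_2K\rceil+1,\qquad J=\lceil\log_2(KH)\rceil,\qquad \gamma=3d\log(1+KH).$$
The symbol $\widetilde O$ hides powers of $\iota$.

### 2.2 Non-Stationary Reinforcement Learning and Dynamic Regret

Let $\mathcal S$ be a measurable state space and $\mathcal A$ a finite action set. Step $h\in[H]$ of episode $t\in[K]$ has a mean reward function $r_{t,h}$ and a transition kernel $P_{t,h}$. These are unknown and are fixed before the interaction.

In state $s_{t,h}$ the agent picks an action $a_{t,h}$. It observes a reward $R_{t,h}\in[0,1]$ with conditional mean $r_{t,h}(s_{t,h},a_{t,h})$, and moves to $s_{t,h+1}\sim P_{t,h}(\cdot\mid s_{t,h},a_{t,h})$. Except in Section 5.1, the initial state $s_{t,1}$ may depend arbitrarily on the past.

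Let $V^\pi_{t,h}$ be the value function of a policy $\pi$ in the MDP of episode $t$. The optimal values satisfy $Q^\star_{t,h}=r_{t,h}+P_{t,h}V^\star_{t,h+1}$, $V^\star_{t,h}=\max_aQ^\star_{t,h}(\cdot,a)$ and $V^\star_{t,H+1}=0$. If the agent follows $\pi_t$ in episode $t$, its dynamic regret is
$$\mathrm{Regret}(K)=\sum_{t=1}^K\big(V^\star_{t,1}(s_{t,1})-V^{\pi_t}_{t,1}(s_{t,1})\big).$$

### 2.3 Linear Markov Decision Processes

**Assumption 1.** There is a known map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ with $\|\phi\|\le1$ such that
$$r_{t,h}(s,a)=\phi(s,a)^\top\theta_{t,h},\qquad P_{t,h}(\cdot\mid s,a)=\phi(s,a)^\top\mu_{t,h}(\cdot),$$
where $\|\theta_{t,h}\|\le\sqrt d$ and $\|\mu_{t,h}\|\le\sqrt d$.

## 3 The Proposed Algorithm

The algorithm cuts the $K$ episodes into windows of length $W$ and starts afresh in each. We describe one window and number its episodes from 1.

**Time features.** Index coordinates by the dyadic subintervals of $[2^{\ell-1}]$. Each $t$ lies in exactly $\ell$ of them. Let $\xi_t$ equal $\ell^{-1/2}$ on these intervals and zero elsewhere. The set $\{u+1,\dots,2^{\ell-1}\}$ is a disjoint union of at most $\ell$ dyadic intervals. Let $\zeta_u$ equal $\ell^{1/2}$ on those and zero elsewhere. Then
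$$\|\xi_t\|=1,\qquad\|\zeta_u\|\le\ell,\qquad\xi_t^\top\zeta_u=\mathbf 1\{u<t\}.\tag{1}$$

**Multi-scale regression.** The regression has a parameter $\kappa$. It receives vectors $x_t\in\mathbb R^d$ with $\|x_t\|\le1$ and variance proxies $v_t$. We always have either $\kappa=0$ and $v_t\equiv1$, or $\kappa\ge1$ and $v_t\ge1/H$. For each scale $\rho\in\mathcal R=\{1,\frac12,\dots,2^{-J}\}$, define recursively
$$\psi^\rho_t=\Big(x_t,\ \frac\rho4\,x_t\otimes\xi_t\Big),\qquad \Lambda^\rho_t=I+\sum_{\tau<t}\omega^\rho_\tau\psi^\rho_\tau\psi^{\rho\top}_\tau,\qquad \omega^\rho_t=\frac{\mathbf 1\{\|x_t\|_{A^\rho_t}>\rho\}}{v_t+\kappa\|\psi^\rho_t\|_{(\Lambda^\rho_t)^{-1}}}.$$
Here $A^\rho_t$ is the upper-left $d\times d$ block of $(\Lambda^\rho_t)^{-1}$. We say that scale $\rho$ *admits* round $t$ if $\omega_t^\rho>0$.

Given responses $y_\tau$, the estimate $\hat w^\rho_t$ consists of the first $d$ coordinates of $(\Lambda^\rho_t)^{-1}\sum_{\tau<t}\omega^\rho_\tau\psi^\rho_\tau y_\tau$. The *resolution* of a vector $x$ in the unit ball is
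$$\varrho_t(x)=\min\{\rho\in\mathcal R:\|x\|_{A^\rho_t}\le\rho\}.$$
This is well defined because $\rho=1$ always qualifies.

**Confidence bounds.** In the algorithm and its analysis, all rewards are divided by $H$. Values at step $h$ then lie in $[0,m_h]$, where $m_h=(H-h+1)/H$. Each step $h$ has its own regression, with inputs $x_t=\phi(s_{t,h},a_{t,h})$.

A *target* is a $[0,1]$-valued function of the form $f(R,s')=g(s')$ or $f(R,s')=R+g(s')$, with $0\le g\le1$. Let $\hat w^\rho_{t,h}(f)$ be the estimate for the responses $f(R_{\tau,h},s_{\tau,h+1})$. Define two functions on $\mathcal S\times\mathcal A$:
$$\hat f^\rho_{t,h}=\mathrm{clip}\big(\phi^\top\hat w^\rho_{t,h}(f)\big),\qquad p^\rho_{t,h}=\big(\rho^{-2}\|\phi\|^2_{A^\rho_{t,h}}-2\big)_+ .$$
The penalty $p^\rho_{t,h}$ switches off, in a continuous way, the scales that are too fine for the query. For a radius function $b:\mathcal R\to[0,\infty)$, set
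$$\mathsf U^b_{t,h}f=\mathrm{clip}\min_{\rho\in\mathcal R}\big\{\hat f^\rho_{t,h}+b(\rho)+p^\rho_{t,h}\big\},\qquad \mathsf L^b_{t,h}f=\mathrm{clip}\max_{\rho\in\mathcal R}\big\{\hat f^\rho_{t,h}-b(\rho)-p^\rho_{t,h}\big\}.$$
For a large enough absolute constant $c$, the parameters are
$$\kappa=d^3H\iota^4,\quad\beta=c\sqrt{\gamma\iota},\quad\beta'=cH\sqrt{\gamma\kappa},\quad b(\rho)=\beta\rho+(\beta'\rho)^2,\quad b'(\rho)=\beta'\rho .$$

**Algorithm 1 (one window of OPT-MLSVI, Bernstein version).** Set $\overline Q_{0,h}=m_h$ and $\overline V_{t,H+1}=\underline V_{t,H+1}=0$. For $t=1,2,\dots$:

1. If $t=1$, or if $\det A^\rho_{t,h}<\frac12\det A^\rho_{k,h}$ for some $h$ and $\rho$, call $t$ an *update* and set $k\leftarrow t$. Then, for $h=H,\dots,1$, compute
$$\overline Q_{t,h}=\min\big\{\overline Q_{t-1,h},\ \mathsf U^b_{t,h}(R+\overline V_{t,h+1})\big\},\qquad\overline V_{t,h}=\max_a\overline Q_{t,h}(\cdot,a),$$
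$$\underline Q_{t,h}=\min\big\{m_h,\ \mathsf L^{b'}_{t,h}(R+\underline V_{t,h+1})\big\},\qquad\underline V_{t,h}=\max_a\underline Q_{t,h}(\cdot,a).$$
If $t$ is not an update, keep the functions of episode $t-1$.

2. For $h=1,\dots,H$, play $a_{t,h}\in\arg\max_a\overline Q_{t,h}(s_{t,h},a)$. Give regression $h$ the vector $\phi(s_{t,h},a_{t,h})$ and the proxy
$$v_{t,h}=\frac1H+\Big(\mathsf U^{b'}_{k,h}(\overline V_{t,h+1}^2)-(\mathsf L^{b'}_{k,h}\underline V_{t,h+1})^2\Big)_++\kappa\Big(\mathsf U^{b'}_{k,h}\overline V_{t,h+1}-\mathsf L^{b'}_{k,h}\underline V_{t,h+1}\Big)_+,\tag{2}$$
evaluated at $(s_{t,h},a_{t,h})$.

The **Hoeffding version** takes $\kappa=0$, $v_{t,h}=1$ and $b(\rho)=cd\iota\rho$. It updates in every episode, by $\overline Q_{t,h}=\min\{m_h,\mathsf U^b_{t,h}(R+\overline V_{t,h+1})\}$, and does not use $\underline Q$.

**Computational complexity.** There are $H(J+1)$ Gram matrices, each of dimension $O(dK)$. Value functions are evaluated only at observed states. Time and memory are therefore polynomial in $d$, $H$, $K$ and $|\mathcal A|$.

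## 4 Non-stationary Linear Bandits

The regression has two key properties, both deterministic. Their roles are easiest to see in the bandit problem.

**Definition 1 (Non-stationary linear bandit).** In round $t$ the learner is shown a subset $\mathcal X_t$ of the unit ball, which may depend on the past. It picks $x_t\in\mathcal X_t$ and observes $y_t=x_t^\top\theta_t+\epsilon_t$. The noise $\epsilon_t$ is conditionally 1-subgaussian, $\|\theta_t\|\le\sqrt d$, and $\sum_{t<K}\|\theta_{t+1}-\theta_t\|\le\Delta$. The dynamic regret is $\sum_t\sup_{x\in\mathcal X_t}(x-x_t)^\top\theta_t$.

For any real sequence $\epsilon$, write
$$N^\rho_t(\epsilon)=\Big\|\sum_{\tau<t}\omega^\rho_\tau\psi^\rho_\tau\epsilon_\tau\Big\|_{(\Lambda^\rho_t)^{-1}}.$$

**Lemma 1 (Dimension-free bias).** Suppose that $y_\tau=x_\tau^\top w_\tau+\epsilon_\tau$ and $\sum_{u<W}\|w_{u+1}-w_u\|\le D$. If $t\le W$ and $\|x\|_{A^\rho_t}\le2\rho$, then
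$$|x^\top(\hat w^\rho_t-w_1)|\le2\rho\big(N^\rho_t(\epsilon)+\|w_1\|\big)+8\ell D.$$

*Proof.* Drop the superscript $\rho$, and let
$$z=\Big(w_1,\ \frac4\rho\sum_{u<W}(w_{u+1}-w_u)\otimes\zeta_u\Big).$$
By (1), $\psi_\tau^\top z=x_\tau^\top w_\tau$ for every $\tau\le W$, and $\|z\|\le\|w_1\|+4\ell D/\rho$. Hence
$$x^\top(\hat w_t-w_1)=(x,0)^\top\Lambda_t^{-1}\Big(\sum_{\tau<t}\omega_\tau\psi_\tau\epsilon_\tau-z\Big).$$
By Cauchy–Schwarz and $\Lambda_t\succeq I$, this is at most $\|x\|_{A_t}(N_t(\epsilon)+\|z\|)$ in absolute value. ∎

The next lemma shows that the added coordinates cost only a constant factor in the elliptical potential.

**Lemma 2 (Potential).** For every scale $\rho$,
$$\log\det\Lambda^\rho_{W+1}\le\sum_{t\le W}\omega^\rho_t\|\psi^\rho_t\|^2_{(\Lambda^\rho_t)^{-1}}\le\gamma.\tag{3}$$
Moreover, the resolutions $\varrho_t=\varrho_t(x_t)$ satisfy
$$\sum_{t\le W}\varrho_t\le\frac1H+2J\sqrt{2\gamma\sum_{t\le W}v_t}+4J\gamma\kappa,\qquad\sum_{t\le W}\varrho_t^2\le\frac1H+8J\gamma\big(\max_tv_t+\kappa\big).\tag{4}$$

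*Proof.* Fix $\rho$ and let $u_t=\omega_t\|\psi_t\|^2_{\Lambda_t^{-1}}$. In both parameter settings, $u_t\le2$ and $\omega_t\le H$. The identity $\log\det\Lambda_{W+1}=\sum_t\log(1+u_t)$ therefore gives
$$\tfrac12\sum_t u_t\le\log\det\Lambda_{W+1}\le\sum_t u_t.$$

By Fischer's inequality, $\det\Lambda_{W+1}$ is at most the product of the determinants of its two diagonal blocks. The first block has eigenvalues at most $1+KH$. For the second we use $\log\det(I+M)\le\operatorname{tr}M$. Thus
$$\sum_tu_t\le2d\log(1+KH)+\frac{\rho^2}8\sum_t\omega_t .$$
If round $t$ is admitted, then $\|\psi_t\|_{\Lambda_t^{-1}}\ge\|x_t\|_{A_t}-\rho/4\ge3\rho/4$. So $\rho^2\omega_t\le\frac{16}9u_t$ for all $t$, and the last term in the display is at most $\frac29\sum_t u_t$. Rearranging proves (3).

Let $n_\rho$ be the number of admitted rounds. The map $y\mapsto y^2/(v_t+\kappa y)$ is increasing, so each admitted round has $u_t\ge\rho^2/(2(v_t+\kappa\rho))$. By (3), and by Cauchy–Schwarz for the second inequality,
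$$\rho^2n_\rho\le2\gamma(\max_tv_t+\kappa),\qquad(\rho n_\rho)^2\le2\gamma\Big(\sum_tv_t+\kappa\rho n_\rho\Big).$$
The second inequality gives $\rho n_\rho\le\sqrt{2\gamma\sum_tv_t}+2\gamma\kappa$.

Finally, either $\varrho_t=2^{-J}\le1/(KH)$, or round $t$ is admitted at scale $\varrho_t/2$. Summing over the $J$ scales below 1 proves (4). ∎

Our bandit algorithm restarts every $W$ rounds and uses $\kappa=0$ and $v_t\equiv1$. It plays a decision that maximizes, up to an error $1/K$, the index
$$x^\top\hat w_t^{\varrho_t(x)}+\beta_0\,\varrho_t(x),\qquad\beta_0=2\sqrt d+2\sqrt{\gamma+2\log((J+1)K/\delta)}.$$

**Proposition 1.** With probability at least $1-\delta$, this algorithm has dynamic regret $\widetilde O(dK/\sqrt W+W\Delta)$. For $W=\min\{K,\lceil(dK/\Delta)^{2/3}\rceil\}$, the bound is $\widetilde O(d^{2/3}\Delta^{1/3}K^{2/3}+d\sqrt K)$.

*Proof.* By (3) and the self-normalized inequality (Lemma 6), with probability at least $1-\delta$ we have $2(N^\rho_t(\epsilon)+\sqrt d)\le\beta_0$ in all windows and at all scales.

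Consider a window with path length $D$. By Lemma 1, the prediction $x^\top\hat w_t^{\varrho_t(x)}$ is within $\beta_0\varrho_t(x)+9\ell D$ of $x^\top\theta_t$ for every $x$ in the unit ball. Round $t$ therefore has regret at most $2\beta_0\varrho_t+18\ell D+1/K$. Apply (4) and sum over windows. ∎

This matches the lower bound of Cheung et al. (2019). Touati and Vincent (2020) asked whether forgetting strategies can be optimal in linear bandits. Proposition 1 shows that periodic restarting is, once the estimator is changed.

## 5 Theoretical Guarantee of OPT-MLSVI

**Definition 2 (Variation budget).** In the original reward units, let
$$\Delta_r=\sum_{t<K}\sum_{h\le H}\|\theta_{t+1,h}-\theta_{t,h}\|,\qquad\Delta_P=\sum_{t<K}\sum_{h\le H}\|\mu_{t+1,h}-\mu_{t,h}\|.$$
The MDP has budget $\Delta$ if $\Delta_r+\Delta_P\le\Delta$.

Touati and Vincent (2020) write the summand of $\Delta_P$ as $\|\mu_{t,h}(\mathcal S)-\mu_{t+1,h}(\mathcal S)\|$. They use it as a bound on $\|\int g\,d(\mu_{t,h}-\mu_{t+1,h})\|$ for $\|g\|_\infty\le1$, and our norm is the smallest such bound.

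A norm of this kind is needed. The instances of Theorem 2 have constant total masses $\mu_{t,h}(\mathcal S)$ and can still force linear regret. A Euclidean norm over states can be made arbitrarily small by splitting each state into copies. We therefore read all earlier upper bounds with Definition 2.

**Theorem 1 (Regret bound).** Under Assumption 1, for any $W\in[K]$, the Bernstein version of OPT-MLSVI satisfies, with probability at least $1-\delta$,
$$\mathrm{Regret}(K)=\widetilde O\Big(\frac{dH^{3/2}K}{\sqrt W}+W(\Delta_r+H\Delta_P)+\frac{d^8H^6K}W\Big).$$
With the same probability, the Hoeffding version satisfies
$$\mathrm{Regret}(K)=\widetilde O\Big(\frac{d^{3/2}H^2K}{\sqrt W}+W(\Delta_r+H\Delta_P)\Big).$$

The drift term is linear in $W$ and contains no power of $d$. The proof is in Appendix A. Choosing $W$ gives the following rates.

**Corollary 1.** Suppose the MDP has budget $\Delta$. Each of the following holds with probability at least $1-\delta$.

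(a) For $W=\min\{K,\lceil(d\sqrt HK/\Delta)^{2/3}\rceil\}$, the Bernstein version has dynamic regret
$$\widetilde O\Big(d^{2/3}H^{4/3}\Delta^{1/3}K^{2/3}+dH^{3/2}\sqrt K+d^8H^6\big(1+\Delta^{2/3}K^{1/3}\big)\Big).$$
The last term can be dropped if $K\ge d^{22}H^{14}(1+\Delta)$.

(b) For $W=\min\{K,\lceil d(HK/\Delta)^{2/3}\rceil\}$, the Hoeffding version has dynamic regret
$$\widetilde O\big(dH^{5/3}\Delta^{1/3}K^{2/3}+d^{3/2}H^2\sqrt K\big).$$

*Proof.* If the quantity inside the ceiling is below 1, the stated bound exceeds the trivial bound $HK$. Otherwise rounding changes that quantity by a factor of at most 2, and we substitute in Theorem 1. ∎

The first two terms in (a) cannot be improved beyond logarithmic factors.

**Theorem 2 (Lower bound).** Let $d\ge4$, $H\ge2$ and $\Delta\ge0$. For every algorithm there is an MDP satisfying Assumption 1, with budget $\Delta$ and a fixed initial state, on which
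$$\mathbb E\,\mathrm{Regret}(K)\gtrsim\min\big\{HK,\ d^{2/3}H^{4/3}\Delta^{1/3}K^{2/3}+dH^{3/2}\sqrt K\big\}.$$

The proof is in Appendix B.

| Setting | Reference | Leading term involving $\Delta$ |
|---|---|---|
| Bandits, changing decision sets | Wang et al. (2026) | $d^{3/4}\Delta^{1/4}K^{3/4}$ |
| | Hu et al. (2026) | $d^{5/6}\Delta^{1/3}K^{2/3}$ |
| | **Proposition 1** (optimal) | $d^{2/3}\Delta^{1/3}K^{2/3}$ |
| Linear MDPs | Touati and Vincent (2020); Zhou et al. (2022) | $d^{5/4}H^2\Delta^{1/4}K^{3/4}$ |
| | Wei and Luo (2021) | $d^{4/3}H^2\Delta^{1/3}K^{2/3}$ |
| | **Corollary 1(b)**, all $K$ | $dH^{5/3}\Delta^{1/3}K^{2/3}$ |
| | **Corollary 1(a)**, large $K/(1+\Delta)$ | $d^{2/3}H^{4/3}\Delta^{1/3}K^{2/3}$ |
| | **Theorem 2** (lower bound) | $d^{2/3}H^{4/3}\Delta^{1/3}K^{2/3}$ |

*Table 1: Dynamic regret bounds, without logarithmic factors.*

### 5.1 Unknown variation budget

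Suppose now that the initial states are drawn independently from a fixed distribution. This includes the case of a fixed initial state. The budget is then not needed.

We adapt the randomized multi-scale testing of Wei and Luo (2021). Their general theorem would multiply $\Delta^{1/3}K^{2/3}$ by a factor that grows with our lower-order term, so a separate analysis is required.

Let $\alpha(n)=c_1/\sqrt n+c_2/n$ be the drift-free part of our bound on the average rescaled regret of Algorithm 1 over $n$ episodes, enlarged by $O(\sqrt{\iota/n})$. By Proposition 2 in Appendix A, we can take:

- $c_1=\widetilde O(d\sqrt H)$ and $c_2=\widetilde O(d^8H^5)$, both at least 1, for the Bernstein version;
- $c_1=\widetilde O(d^{3/2}H)$, at least 1, and $c_2=0$ for the Hoeffding version.

**Algorithm 2.** Play in epochs. An epoch starting at episode $t_0$ runs as follows.

1. For each level $m\in\{0,\dots,\ell-1\}$, cut the episodes from $t_0$ onward into *slots* of length $\ell2^m$. Activate the $i$-th slot independently with probability $\alpha(i2^m)/\alpha(2^m)$.
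2. In each active slot of level $m$, a fresh copy of Algorithm 1 plays the $2^m$ episodes with $t-t_0\equiv m\pmod\ell$. One further copy plays all remaining episodes of the epoch.
3. After each episode, the copy that played it reports the interval $[\hat Y-2\alpha(n),\hat Y+2\alpha(n)]$. Here $n$ is the number of episodes this copy has played, and $\hat Y$ is its average rescaled return.
4. The epoch ends as soon as the intervals reported during it have empty intersection.

**Theorem 3.** Suppose that Assumption 1 holds, the initial states are i.i.d., and the MDP has an unknown budget $\Delta$. With probability at least $1-\delta$, Algorithm 2 with the Bernstein version has dynamic regret
$$\widetilde O\Big(d^{2/3}H^{4/3}\Delta^{1/3}K^{2/3}+dH^{3/2}\sqrt K+d^8H^6\big(1+\sqrt{\Delta K}\big)\Big).$$
With the Hoeffding version it attains the bound of Corollary 1(b).

The last term is again negligible once $K/(1+\Delta)$ exceeds a fixed polynomial in $d$ and $H$. The proof is in Appendix C.

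## 6 Technical Highlights

**Why least squares magnifies drift.** Suppose the vectors $(\mathbf e_0+\mathbf e_i)/\sqrt2$, for $i=1,\dots,n$ with $n$ even, are observed in this order without noise. Halfway through, coordinate 0 of the parameter jumps by $D$. Any linear fit that interpolates the data errs by $\sqrt nD/2$ at the unit vector
$$n^{-1/2}\Big(\sum_{i>n/2}\mathbf e_i-\sum_{i\le n/2}\mathbf e_i\Big).$$
Time features make the regression uncertain about such queries. Lemma 2 shows that resolving this extra uncertainty is cheap.

**Why many scales are used.** The drift in a given window is unknown even when $\Delta$ is known. At scale $\rho$ the lifted parameter has a drift component of norm $O(\ell D/\rho)$, and the scale is trusted only on queries of width $O(\rho)$. The two factors of $\rho$ cancel, whatever the value of $D$.

**Variance estimates under drift.** Following He et al. (2023), we split the regression target into a fixed optimal value function and a remainder of small variance. Drift makes the proxies (2) inaccurate by an unknown amount $E=O(\ell D)$. This adds a term of order $\rho\sqrt{\gamma\kappa HE}$ to the error at scale $\rho$. By the AM–GM inequality, that term is at most $(\beta'\rho)^2+E/(2H)$. The first part is known and goes into the bonus, and by (4) its total is polylogarithmic in $K$. The second part sums to $E/2$ over an episode.

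## 7 Related Work

**RL with linear function approximation.** Optimistic LSVI and its covering argument are due to Jin et al. (2020). Variance weights, monotone value estimates, rare updates and a pessimistic companion estimate all appear in LSVI-UCB++ (He et al., 2023), and our Bernstein version follows that design. The uncertainty term in the weights comes from Zhou and Gu (2022).

Sorting samples by confidence width goes back to Auer (2002) and Chu et al. (2011). Takemura et al. (2021) and Vial et al. (2022) use it to handle unknown misspecification. General misspecification costs a factor of about $\sqrt d$ (Lattimore et al., 2020). Lemmas 1 and 2 show that drift of bounded path length does not.

**Non-stationary RL.** Zhou et al. (2022) obtain the factor $d^{4/3}H^2$ with periodic restarts, provided the variation in each window is revealed to the learner. In our notation, they state a lower bound $d^{2/3}H\Delta^{1/3}K^{2/3}$, and a larger one, $d^{5/6}H^{5/3}\Delta^{1/3}K^{2/3}$, for step-dependent transitions. Their budget is written with a Euclidean norm over states. By Corollary 1, the larger bound cannot hold under Definition 2, and we use neither. For tabular MDPs, the factor $H^{4/3}$ appears in the lower bound of Mao et al. (2021), and Chen and Luo (2022) outline a matching upper bound.

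**Time features.** The factorization (1) is the binary-tree construction from private counting (Dwork et al., 2010; Chan et al., 2011). Baby and Wang (2019) and Zhang et al. (2023) use Haar wavelets in time to control dynamic regret under full information. Our contribution is to tie the size of the time features to the admission threshold.

## 8 Recent Developments

Wang et al. (2026) simplify the analysis of discounted estimators and extend it to linear mixture MDPs. Their rates under drift remain of order $K^{3/4}$.

The work closest to Section 4 is that of Hu et al. (2026). They restart algorithms that adapt to misspecification, and compare each window with its first parameter, as we do. Their regret in a window is $\widetilde O(d\sqrt W+\sqrt d\,WD)$, where ours is $\widetilde O(d\sqrt W+WD)$.

Gerogiannis et al. (2026) study change detection in piecewise-stationary tabular and linear MDPs. Their guarantees concern the number of changes rather than a variation budget.

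## 9 Conclusion

Up to logarithmic factors, the minimax dynamic regret of non-stationary linear MDPs is $d^{2/3}H^{4/3}\Delta^{1/3}K^{2/3}+dH^{3/2}\sqrt K$ when $K/(1+\Delta)$ is polynomially large in $d$ and $H$. A polynomial-time algorithm attains this rate.

**Limitations.** The polynomial threshold has high degree, and we have not optimized it. Below the threshold, Corollary 1(b) still improves on earlier bounds but does not match Theorem 2. Adapting to an unknown budget with adversarial initial states is left open. We also do not settle whether the $K^{3/4}$ bound is tight for exponentially weighted least squares itself.

## Appendix A. Regret Analysis of OPT-MLSVI

Consider one run of Algorithm 1 on a fixed sequence of $W\le K$ MDPs, numbered from 1. Rewards, and hence the vectors $\theta_{t,h}$, are divided by $H$. Define the deterministic quantities
$$D_h=\sum_{t<W}\big(\|\theta_{t+1,h}-\theta_{t,h}\|+\|\mu_{t+1,h}-\mu_{t,h}\|\big),\qquad D=\sum_hD_h,$$
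$$E=18\ell D,\qquad e_h=9\ell D_h+\frac E{2H}.$$
Note that $\sum_he_h=E$.

**Proposition 2 (One window).** With probability at least $1-\delta/K^4$, the rescaled regret of the run is
$$\widetilde O(d\sqrt{HW}+d^8H^5+WD)$$
for the Bernstein version, and $\widetilde O(d^{3/2}H\sqrt W+WD)$ for the Hoeffding version.

Theorem 1 follows by a union bound over the $\lceil K/W\rceil$ windows and multiplication by $H$, since the values of $HD$ sum to at most $\Delta_r+H\Delta_P$. The rest of this appendix proves Proposition 2.

### A.1 Single-Step Error Bound

Let $T_{t,h}f=P_{t,h}g$ if $f=g$, and $T_{t,h}f=r_{t,h}+P_{t,h}g$ if $f=R+g$. Let $N^\rho_{k,h}(f)$ be the quantity $N^\rho_k$ of regression $h$ for the sequence
$$\epsilon_\tau=f(R_{\tau,h},s_{\tau,h+1})-T_{\tau,h}f(s_{\tau,h},a_{\tau,h}).$$
For a fixed function $f$, let $\mathrm{Var}_{\tau,h}(f)$ be the variance of $\epsilon_\tau$ given the history up to $(s_{\tau,h},a_{\tau,h})$. Let $\varrho_{t,h}$ be the resolution of $\phi(s_{t,h},a_{t,h})$ in regression $h$ at time $t$.

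**Lemma 3.** Let $k$ be an update, $f$ a target and $\tilde b$ a radius function. Suppose that
$$2\rho\big(N^\rho_{k,h}(f)+2\sqrt d\big)\le\tilde b(\rho)+\frac E{2H}\qquad\text{for all }\rho\in\mathcal R.\tag{5}$$
Then for every $t\le W$:

(i) $\mathsf L^{\tilde b}_{k,h}f-e_h\le T_{t,h}f\le\mathsf U^{\tilde b}_{k,h}f+e_h$ on $\mathcal S\times\mathcal A$.

(ii) If $k$ is the last update at or before $t$, then at $(s_{t,h},a_{t,h})$ both $\mathsf U^{\tilde b}_{k,h}f$ and $\mathsf L^{\tilde b}_{k,h}f$ are within $2\tilde b(\varrho_{t,h})+e_h$ of $T_{t,h}f$.

*Proof.* By Assumption 1, $T_{\tau,h}f=\phi^\top w_\tau$, where $\|w_1\|\le2\sqrt d$ and the sequence $(w_\tau)$ has path length at most $D_h$. We claim that for every $\rho$,
$$|\hat f^\rho_{k,h}-T_{t,h}f|\le\tilde b(\rho)+p^\rho_{k,h}+e_h.\tag{6}$$
Where $\|\phi\|_{A^\rho_{k,h}}>2\rho$, the penalty exceeds 1, so (6) is trivial. Elsewhere (6) follows from Lemma 1, (5) and $\|w_t-w_1\|\le D_h$. Clipping does no harm, since $T_{t,h}f\in[0,1]$. This proves (i).

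For (ii), we have $A^\rho_{t,h}\preceq A^\rho_{k,h}$ and $\det A^\rho_{k,h}\le2\det A^\rho_{t,h}$. Together these imply $A^\rho_{k,h}\preceq2A^\rho_{t,h}$. So $p^\rho_{k,h}(s_{t,h},a_{t,h})=0$ for $\rho=\varrho_{t,h}$. Use (6) at this scale, together with (i). ∎

### A.2 High-Probability Bound on the Noise

For any matrix $X$ we have $X(I+X^\top X)^{-1}X^\top\preceq I$. Hence every real sequence $y$ satisfies
$$N^\rho_t(y)\le\Big(\sum_{\tau<t}\omega^\rho_\tau y_\tau^2\Big)^{1/2}\le\sqrt{KH}\,\max_\tau|y_\tau|.\tag{7}$$
In particular, $\|\hat w^\rho_{t,h}(f)\|\le\sqrt{KH}$ for every target $f$.

The matrices $A^\rho_{t,h}$ decrease in $t$ and lie between $(1+2KH)^{-1}I$ and $I$. So the Bernstein version makes at most
$$n_0=1+\big\lceil H(J+1)d\log_2(1+2KH)\big\rceil\lesssim dH\iota^2$$
updates. For the Hoeffding version, put $n_0=1$.

Let $\mathcal V$ be the class of functions $\max_a\min\{m_h,F_1,\dots,F_{n_0}\}$ with $h\in[H+1]$. Here the $F_i$ all have the form of $\mathsf U^b$, or all have the form of $\mathsf L^{b'}$, with arbitrary parameters $\|w^\rho\|\le\sqrt{KH}$ and $0\preceq A^\rho\preceq I$. This class contains every value function that the algorithm computes.

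Moving each $w^\rho$ and $A^\rho$ by at most $\varepsilon4^{-J}/2$, in Euclidean or Frobenius norm, changes the function by at most $\varepsilon$. There are $n_0(J+1)(d+d^2)$ scalar parameters. For $\varepsilon=(d^3H^2K\iota^4)^{-1/2}$, the class therefore has a sup-norm $\varepsilon$-net of log-cardinality $O(n_0d^2\iota^2)$. This is $O(\kappa)$ for the Bernstein version and $O(d^2\iota^2)$ for the Hoeffding version. The bound does not depend on $c$.

**Lemma 4.** With probability at least $1-\delta/(2K^4)$, the following hold for all $k$, $h$, $\rho$ and all $V\in\mathcal V$, with constants independent of $c$.

For the Hoeffding version, $N^\rho_{k,h}(R+V)\lesssim d\iota$.

For the Bernstein version:

(a) $N^\rho_{k,h}(f)\lesssim\sqrt{H\gamma\kappa}$ for $f\in\{V,V^2,R+V\}$.

(b) If $\mathrm{Var}_{\tau,h}(R+V^\star_{1,h+1})\le(2+14HE)v_{\tau,h}$ for all $\tau<k$, then
$$N^\rho_{k,h}(R+V^\star_{1,h+1})\lesssim\sqrt{\gamma\iota(1+HE)}.$$

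(c) If $\mathrm{Var}_{\tau,h}(V-V^\star_{1,h+1})\le(\kappa^{-1}+5HE)v_{\tau,h}$ for all $\tau<k$, then
$$N^\rho_{k,h}(V-V^\star_{1,h+1})\lesssim\sqrt{\gamma(1+\kappa HE)}.$$

*Proof.* By (7), replacing $V$ by its nearest net point changes each quantity $N^\rho_{k,h}$ by $O(1)$. The Hoeffding claim then follows from Lemma 6, (3) and a union bound over the net, $h$ and $\rho$.

For the Bernstein version we use Lemma 7, again with union bounds.

For (a), all variances are at most $1\le Hv_{\tau,h}$. Apply the lemma to each net point with $\sigma^2=H$ and $\lambda=O(\kappa)$.

For (b), the function is fixed. Apply the lemma with $\sigma^2=2+14HE$ and $\lambda=O(\iota)$.

For (c), put $\sigma_0^2=\kappa^{-1}+5HE$. Passing to a net point increases each standard deviation by at most $\varepsilon\le(\kappa H)^{-1/2}\le\sigma_0\sqrt{v_{\tau,h}}$. Apply the lemma to each net point with $\sigma=2\sigma_0$ and $\lambda=O(\kappa)$. ∎

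We work on this event from now on. By (a), for $c$ large enough, condition (5) holds with $\tilde b=b'$ for every target used by the Bernstein version.

### A.3 Optimism

**Lemma 5.** For every update $k$ and every step $h$, condition (5) holds with $\tilde b=b$ and $f=R+\overline V_{k,h+1}$. Moreover, for all $t\le W$,
$$\underline Q_{k,h}-\sum_{j\ge h}e_j\ \le\ Q^\star_{t,h}\ \le\ \overline Q_{k,h}+\sum_{j\ge h}e_j.\tag{8}$$
The left inequality concerns only the Bernstein version.

*Proof.* The left inequality follows from Lemma 3(i) with radius $b'$, by backward induction on $h$.

We prove the other claims together, by induction on $k$ and, for each $k$, backward induction on $h$. Suppose (5) has been shown at $(k,h)$. Then Lemma 3(i) and the hypothesis at $(k,h+1)$ give
$$\mathsf U^b_{k,h}(R+\overline V_{k,h+1})\ge Q^\star_{t,h}-\sum_{j\ge h}e_j .$$
The other term in the minimum defining $\overline Q_{k,h}$ is either $m_h$ or a function from an earlier update, so it obeys the same bound. This gives (8) at $(k,h)$.

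It remains to show (5). For the Hoeffding version this is immediate from Lemma 4.

For the Bernstein version, fix $\tau<k$. We drop the step index $h+1$ and write $V^\star=V^\star_{1,h+1}$. Let $P$, $\mathsf U$ and $\mathsf L$ denote $P_{\tau,h}$ and the operators appearing in $v_{\tau,h}$, all evaluated at $(s_{\tau,h},a_{\tau,h})$. The induction hypothesis and monotonicity give
$$\underline V_\tau-E\le V^\star\le\overline V_k+E\le\overline V_\tau+E .$$
We use $e_h\le E$, Lemma 3(i), and the following fact for $x,y\in[0,1]$ and $e\ge0$:
$$x\le y+e\quad\Longrightarrow\quad x^2\le y^2+2e.\tag{9}$$

*The fixed part.* We have $P(V^{\star2})\le P(\overline V_\tau^2)+2E\le\mathsf U(\overline V_\tau^2)+3E$. Also $\mathsf L\underline V_\tau\le PV^\star+2E$, so $(\mathsf L\underline V_\tau)^2\le(PV^\star)^2+4E$. Therefore
$$\mathrm{Var}_{\tau,h}(R+V^\star)\le\frac2{H^2}+2\big(\mathsf U(\overline V_\tau^2)-(\mathsf L\underline V_\tau)^2+7E\big)\le2v_{\tau,h}+14E .$$

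*The remainder.* The function $g=\overline V_k-V^\star$ satisfies $|g|\le1$ and $g\ge-E$. Hence
$$g^2\le|g|\le g+2E\le\overline V_\tau-\underline V_\tau+3E,$$
and so
$$\mathrm{Var}_{\tau,h}(g)\le\mathsf U\overline V_\tau-\mathsf L\underline V_\tau+5E\le v_{\tau,h}/\kappa+5E .$$

Since $Hv_{\tau,h}\ge1$, parts (b) and (c) of Lemma 4 apply. By the triangle inequality and $\iota\le\kappa$, there is an absolute constant $C$, independent of $c$, such that
$$2\rho\big(N^\rho_{k,h}(R+\overline V_k)+2\sqrt d\big)\le C\rho\sqrt{\gamma\iota}+C\rho\sqrt{\gamma\kappa HE}\le C\rho\sqrt{\gamma\iota}+\frac{C^2}2\rho^2\gamma\kappa H^2+\frac E{2H}.$$
This gives (5) when $c\ge C$. ∎

### A.4 Final Regret Analysis

In this subsection, functions of $(s,a)$ with indices $(t,h)$ are evaluated at $(s_{t,h},a_{t,h})$. We apply the Azuma–Hoeffding inequality to at most $H+2$ martingales, each with at most $WH$ increments of size $O(1)$. With probability at least $1-\delta/(2K^4)$, all of them are $O(\sqrt{WH\iota})$.

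By Lemmas 3(ii) and 5 and the greedy choice of action,
$$\overline V_{t,h}(s_{t,h})\le r_{t,h}+P_{t,h}\overline V_{t,h+1}+\min\{1,2b(\varrho_{t,h})\}+e_h.\tag{10}$$
Subtract the Bellman equation of $\pi_t$, unroll over $h$, and use (8). The regret of the run is then at most
$$2\sum_{t,h}b(\varrho_{t,h})+2WE+O(\sqrt{WH\iota}).\tag{11}$$

Let $X=\sum_{t,h}\varrho_{t,h}$. For the Hoeffding version, (4) gives $X=\widetilde O(H\sqrt{dW})$, and Proposition 2 follows from (11).

For the Bernstein version, let $\Sigma=\sum_{t,h}v_{t,h}$. Since $v_{t,h}\le3\kappa$, (4) and Cauchy–Schwarz give
$$X\lesssim J\sqrt{\gamma H\Sigma}+JH\gamma\kappa,\qquad\sum_{t,h}\varrho_{t,h}^2\lesssim JH\gamma\kappa.\tag{12}$$
We bound $\Sigma$ in three steps. Because $\beta\le\beta'$, we have $\min\{1,2b(\rho)\}\le4\beta'\rho$.

**Gap between the two value estimates.** Let $G_{t,h}=P_{t,h}(\overline V_{t,h+1}-\underline V_{t,h+1})$. Lemma 3(ii) and the bound $r_{t,h}+P_{t,h}\underline V_{t,h+1}\le m_h$ give
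$$\underline V_{t,h}(s_{t,h})\ge r_{t,h}+P_{t,h}\underline V_{t,h+1}-2\beta'\varrho_{t,h}-e_h .$$
Together with (10), this yields
$$(\overline V_{t,h}-\underline V_{t,h})(s_{t,h})\le G_{t,h}+6\beta'\varrho_{t,h}+2e_h.$$
Unroll this inequality from step $h+1$. By (8), $G_{t,h}\ge-2E$. So for every $h$,
$$\sum_t(G_{t,h})_+\le6\beta'X+4WE+O(\sqrt{WH\iota}).\tag{13}$$

**Total variance.** Shifting the index of summation gives
$$\sum_h\mathrm{Var}_{t,h}(\overline V_{t,h+1})\le\sum_h\Big(P_{t,h}(\overline V_{t,h+1}^2)-\overline V^2_{t,h+1}(s_{t,h+1})\Big)+\sum_h\Big(\overline V^2_{t,h}(s_{t,h})-(P_{t,h}\overline V_{t,h+1})^2\Big).$$
The first sum consists of martingale differences. By (9) and (10), each term of the second is at most $2(1/H+4\beta'\varrho_{t,h}+e_h)$. Hence
$$\sum_{t,h}\mathrm{Var}_{t,h}(\overline V_{t,h+1})\le2W+8\beta'X+2WE+O(\sqrt{WH\iota}).\tag{14}$$

**The proxies.** Let $z=2\beta'\varrho_{t,h}+e_h$. By Lemma 3(ii), each of the three confidence bounds in (2) is within $z$ of the expectation it estimates. In particular,
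$$P_{t,h}\overline V_{t,h+1}\le\mathsf L^{b'}_{k,h}\underline V_{t,h+1}+(G_{t,h})_++z.$$
Using (9), we obtain
$$v_{t,h}\le\frac1H+\mathrm{Var}_{t,h}(\overline V_{t,h+1})+5\kappa\big((G_{t,h})_++z\big).$$
Sum over $t$ and $h$, and use (13), (14) and $\kappa H\sqrt{WH\iota}\le W+\kappa^2H^3\iota$. This gives
$$\Sigma\lesssim W+\kappa H(\beta'X+WE)+\kappa^2H^3\iota .$$

We insert this bound in (12) and solve the resulting quadratic inequality in $\sqrt X$. Since $\gamma\kappa H^2=\widetilde O(d^4H^3)$ and $\beta'=\widetilde O(d^2H^{3/2})$,
$$X=\widetilde O\big(\sqrt{dHW}+\sqrt{d^4H^3WE}+d^6H^{9/2}\big).$$
Finally, $\beta=\widetilde O(\sqrt d)$ and $\sqrt{d^5H^3WE}\le WE+d^5H^3$. With the second bound in (12),
$$\sum_{t,h}b(\varrho_{t,h})=\beta X+\beta'^2\sum_{t,h}\varrho_{t,h}^2=\widetilde O\big(d\sqrt{HW}+WE+d^8H^5\big).$$
Together with (11) and $E=18\ell D$, this proves Proposition 2. ∎

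## Appendix B. Proof of the Lower Bound

We use a two-state form of the stationary instance of Zhou, Gu and Szepesvári (2021). Its parameters are redrawn periodically, as in Besbes et al. (2014) and Zhou et al. (2022). Rewards are in their original units.

**The instance.** Put $m=d-2$, $q=1/(4H)$, and
$$n=\min\big\{K,\lceil(m\sqrt HK/\Delta)^{2/3}\rceil\big\},\qquad\varepsilon=\min\Big\{\frac1{8H},\frac m{16\sqrt{nH}}\Big\},$$
with $n=K$ if $\Delta=0$. Let $\mathcal S=\{0,1\}$ and $\mathcal A=\{\pm1\}^m$. Every episode starts in state 0. For $z\in\{\pm1\}^m$, define
$$\phi(0,a)=\tfrac1{\sqrt2}\big(1,\ a/\sqrt m,\ 0\big),\qquad\phi(1,a)=\theta=(0,0,1),$$
$$\mu^z(\{1\})=\big(\sqrt2q,\ \sqrt{2/m}\,\varepsilon z,\ 1\big),\qquad\mu^z(\{0\})=\big(\sqrt2(1-q),\ -\sqrt{2/m}\,\varepsilon z,\ 0\big).$$
State 1 is absorbing and pays 1. State 0 pays nothing, and leads to state 1 with probability
$$q+\frac{\varepsilon}{m}a^\top z\in\Big[\frac1{8H},\frac3{8H}\Big].$$
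We have $\|\mu^z\|^2\le3+8\varepsilon^2\le d$ and $\|\mu^z-\mu^{z'}\|\le6\varepsilon$.

Form $\lfloor K/n\rfloor$ segments of $n$ episodes. Draw $z$ uniformly and independently for each segment and each step. Leftover episodes keep the last parameters. If $n=K$, the variation is zero. Otherwise it is at most $6\varepsilon HK/n\le m\sqrt HKn^{-3/2}\le\Delta$.

**Cost of a wrong coordinate.** Under any policy, the probability of leaving state 0 during an episode is at most $3/8$. Hence
$$V^\star_{t,h+1}(1)-V^\star_{t,h+1}(0)\ge\tfrac58(H-h).$$
In state 0 at step $h$, each coordinate with $a_i\ne z_i$ therefore adds at least $(H-h)\varepsilon/m$ to the gap $V^\star_{t,h}(0)-Q^\star_{t,h}(0,a)$. The expected regret of an episode is the expected sum of its gaps.

**Probability of a wrong coordinate.** Fix an episode $t$ in a segment, a step $h$ and a coordinate $i$, and condition on all other signs. Let $\mathbb P_\pm$ be the law of the first $t$ episodes when this sign is $\pm1$.

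At most $n$ transitions have different conditional laws under $\mathbb P_+$ and $\mathbb P_-$. Using $\mathrm{KL}(\mathrm{Ber}(x)\,\|\,\mathrm{Ber}(y))\le(x-y)^2/(y(1-y))$, we get
$$\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\le16Hn(2\varepsilon/m)^2\le\tfrac14 .$$
By Pinsker's inequality, the total variation distance is at most $3/8$. Thus
$$\mathbb P_+\big(s_{t,h}=0,\ (a_{t,h})_i=-1\big)+\mathbb P_-\big(s_{t,h}=0,\ (a_{t,h})_i=1\big)\ge\mathbb P_+(s_{t,h}=0)-\tfrac38\ge\tfrac14 .$$

**Summing up.** Averaged over the signs, each episode in a segment has expected regret at least $\sum_h(H-h)\varepsilon/8\ge\varepsilon H^2/32$. The segments cover at least $K/2$ episodes. So some fixed choice of signs gives expected regret at least
$$\varepsilon H^2K/64\gtrsim\min\{HK,\ mH^{3/2}K/\sqrt n\}.$$
If $n=1$, the right side equals $HK$. Otherwise $n\le\min\{K,2(m\sqrt HK/\Delta)^{2/3}\}$. Since $m\ge d/2$, Theorem 2 follows in both cases. ∎

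## Appendix C. Regret Analysis for an Unknown Budget

We use rescaled rewards. We may assume $\Delta\le K$, since otherwise Theorem 3 is trivial. Let $Y_t\in[0,1]$ be the return of episode $t$, and let $F_t$ be the mean of $V^\star_{t,1}$ under the initial distribution. Write $\Delta(I)$ for the variation inside an interval $I$ of episodes, and put $\alpha_m=\alpha(2^m)$.

Backward induction on $h$ gives $|F_t-F_{t'}|\le\Delta(I)$ for $t,t'\in I$. The regret of episode $t$ differs from $F_t-Y_t$ by a bounded martingale difference. So it suffices to bound $\sum_t(F_t-Y_t)$, at an additive cost $O(\sqrt{K\iota})$.

**Accuracy of the reports.** Condition on the past at the start of an epoch and on the activation coins of that epoch, and imagine that the epoch never ends. Each copy then faces a fixed sequence of MDPs. Algorithm 1 does not use the length of its run, so Proposition 2 applies to every prefix of that sequence. The regret of a prefix is also nonnegative.

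Apply Azuma–Hoeffding and a union bound over the at most $K^3$ choices of epoch start, copy and prefix length. For some $\chi=\widetilde O(1)$, with probability at least $1-3\delta/4$, every report satisfies
$$|\hat Y-F_t|\le\alpha(n)+\chi\Delta(I)\tag{15}$$
whenever the interval $I$ contains $t$ and the $n$ episodes behind the report. We allot the remaining probability $\delta/4$ to the martingale bound above and to two events concerning the coins, described below.

**Number of epochs.** Let an epoch $I$ end with an empty intersection. Then $\chi\Delta(I)>\alpha(|I|)\ge c_1/\sqrt{|I|}$. Indeed, otherwise (15) would place $F_{t_0}$ in every reported interval.

Thus $1\le(\chi\Delta(I)/c_1)^{2/3}|I|^{1/3}$ for each such epoch. By Hölder's inequality, the number $M$ of epochs satisfies
$$M\le1+(\chi\Delta/c_1)^{2/3}K^{1/3}.\tag{16}$$

**A reference value for one epoch.** Remove the last episode of the epoch, at a cost of at most 1. Let $I$ be the remaining interval, and suppose its length $L$ is positive. The intervals reported during $I$ have a common point $y$. We may take $y\in[0,1]$, because their centers lie in $[0,1]$.

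Let $n_j$ be the number of episodes of $I$ played by copy $j$, over the copies that play at least once. We claim that
$$\sum_jn_j\alpha(n_j)=\widetilde O(L\alpha(L)).\tag{17}$$

The function $n\alpha(n)$ is increasing. So the further copy and the first slot of each level contribute at most $(\ell+1)L\alpha(L)$.

A level-$m$ slot with index $i\ge2$ that meets $I$ has $i2^m\le L$. By a Chernoff bound, uniformly over $t_0$, $m$ and $L$, the number of such slots that are active is at most twice its mean plus $O(\iota)$. If there are any such slots, they contribute at most
$$2\sum_{i\le L/2^m}2^m\alpha(i2^m)+O(\iota)L\alpha(L)\le2\sum_{n\le L}\alpha(n)+O(\iota)L\alpha(L)=\widetilde O(L\alpha(L)).$$
This proves (17).

The last report of each copy within $I$ contains $y$. By (17),
$$\sum_{t\in I}(y-Y_t)=\widetilde O(L\alpha(L)).\tag{18}$$
By (15), we also have $F_t-y\le3\alpha(n_j)+\chi\Delta(I)$ for all $t\in I$ and all $j$. Average over $j$ with weights $n_j/L$, and use $F_t-y\le1$. This gives
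$$F_t-y\le\widetilde O\big(\alpha(L)+\sqrt{\Delta(I)}\big).\tag{19}$$

**Undetected increases of the optimal value.** It remains to bound $\sum_{t\in I}(F_t-y)$. Episodes with $F_t-y\le4\alpha(L)$ contribute at most $4L\alpha(L)$.

Assign every other episode $t$ to the least level $m$ with $F_t-y>4\alpha_m$, and to the level-$m$ slot containing $t$. Such a level exists because $2^{\ell-1}\ge L$. It satisfies $m\ge1$ because $\alpha(1)\ge1$. By minimality, $F_t-y\le4\alpha_{m-1}\le8\alpha_m$ and $2^{m-1}<L$. So the episodes assigned to one slot contribute at most $8\ell2^m\alpha_m$.

Call a level-$m$ slot $S$ *calm* if $\chi\Delta(S)\le\alpha_m$. There are three cases.

1. *Slots not contained in $I$.* At most one such slot per level receives an episode, and it contributes at most $16\ell L\alpha(L)$.

2. *Calm slots contained in $I$.* Let $\mathcal C$ be the set of those at level $m$ that contain an episode with $F_t>y+4\alpha_m$. None of them is active. Otherwise, by (15), its final report would have lower endpoint at least $F_t-4\alpha_m>y$.

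   For fixed $t_0$, $L$ and $m$, the set $\mathcal C$ ranges over at most $K+1$ deterministic sets as $y$ varies. Each of its slots is activated independently with probability at least $\alpha(L)/\alpha_m$. A union bound over all these sets gives $|\mathcal C|\lesssim\iota\,\alpha_m/\alpha(L)$.

   We have $2^m\alpha_m^2\le2c_1^2+2c_2\alpha_m$. If level $m$ receives an episode, then $\alpha_m$ is bounded by the right side of (19). So these slots contribute
   $$\widetilde O\big(2^m\alpha_m^2/\alpha(L)\big)=\widetilde O\big(c_1\sqrt L+c_2+c_2\sqrt{L\Delta(I)}\big).$$

3. *Slots contained in $I$ that are not calm.* At level $m$ these slots are disjoint across all epochs, so there are at most $\chi\Delta/\alpha_m$ of them in total. Over the whole run they contribute at most
   $$8\min\{K\alpha_m,\ \ell2^m\chi\Delta\}=\widetilde O\big((c_1K)^{2/3}\Delta^{1/3}+\sqrt{c_2K\Delta}\big).$$

**Summing up.** Add (18) and the bounds above over levels and epochs, and use Cauchy–Schwarz and $M\le K$. The rescaled regret is
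$$\widetilde O\big(c_1\sqrt{MK}+c_2M+c_2\sqrt{K\Delta}+(c_1K)^{2/3}\Delta^{1/3}\big).$$
By (16) and $\Delta\le K$, this is
$$\widetilde O\big(c_1\sqrt K+c_1^{2/3}\Delta^{1/3}K^{2/3}+c_2(1+\sqrt{\Delta K})\big).$$
Substituting $c_1$ and $c_2$ and multiplying by $H$ proves Theorem 3. ∎

## Appendix D. Technical Lemmas

In both lemmas we fix a scale $\rho$ and omit it from the notation. The inputs $x_t$ and $v_t$ are $\mathcal F_{t-1}$-measurable. The noise $\epsilon_t$ is $\mathcal F_t$-measurable and has conditional mean zero.

**Lemma 6 (Abbasi-Yadkori et al., 2011, Theorem 1).** Let $\kappa=0$ and $v_t\equiv1$, so that $\omega_t\in\{0,1\}$. If each $\epsilon_t$ is conditionally 1-subgaussian, then with probability at least $1-\delta'$, for all $t$,
$$N_t(\epsilon)^2\le\log\det\Lambda_t+2\log(1/\delta').$$

The next lemma follows the argument of Dani et al. (2008), Zhou, Gu and Szepesvári (2021), and Zhou and Gu (2022). We give the proof because we need $\gamma$ in place of the ambient dimension.

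**Lemma 7.** Let $\kappa\ge1$, $v_t\ge1/H$ and $|\epsilon_t|\le2$. Fix $\sigma,\lambda>0$. With probability at least $1-2e^{-\lambda}$,
$$N_t(\epsilon)\le4\big(\sigma\sqrt{\gamma\lambda}+2\lambda/\kappa\big)$$
for every $t\le W$ such that $\mathbb E[\epsilon_\tau^2\mid\mathcal F_{\tau-1}]\le\sigma^2v_\tau$ for all $\tau<t$.

*Proof.* Replace $\epsilon_\tau$ by zero whenever its variance condition fails. The condition is predictable, so we may assume that it always holds. Put $B=\sigma\sqrt{\gamma\lambda}+2\lambda/\kappa$ and
$$S_t=\sum_{\tau<t}\omega_\tau\psi_\tau\epsilon_\tau,\qquad\eta_t=\omega_t\epsilon_t\|\psi_t\|_{\Lambda_t^{-1}},\qquad g_t=\frac{\psi_t^\top\Lambda_{t+1}^{-1}S_t}{\|\psi_t\|_{\Lambda_t^{-1}}},$$
with $g_t=0$ if $\psi_t=0$. The variable $g_t$ is predictable. Since $\Lambda_{t+1}\succeq\Lambda_t$, we have $|g_t|\le N_t$ and
$$N_{t+1}^2\le N_t^2+2\eta_tg_t+\eta_t^2 .$$

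The definition of $\omega_t$ gives $|\eta_t|\le2/\kappa$ and $\omega_tv_t\le1$. By (3), it follows that $\sum_t\mathbb E[\eta_t^2\mid\mathcal F_{t-1}]\le\sigma^2\gamma$.

Freedman's (1975) inequality applies to a martingale with increments bounded by $a$ and total conditional variance at most $v$. It states that the martingale ever exceeds $\sqrt{2v\lambda}+\frac23a\lambda$ with probability at most $e^{-\lambda}$. So with probability at least $1-e^{-\lambda}$, for all $t$,
$$\sum_{\tau<t}\eta_\tau g_\tau\mathbf 1\{N_\tau\le4B\}\le4\sqrt2\,B^2 .$$

Next apply $e^x\le1+2x$, valid on $[0,1]$, to $x=\kappa^2\eta_\tau^2/4$. The maximal inequality for nonnegative supermartingales then shows that with probability at least $1-e^{-\lambda}$, for all $t$,
$$\sum_{\tau<t}\eta_\tau^2\le2\sigma^2\gamma+4\lambda/\kappa^2 .$$
The lemma is vacuous unless $\lambda>\log2$, and in that case the right side is at most $3B^2$.

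On these two events, induction on $t$ gives $N_t^2\le(8\sqrt2+3)B^2\le16B^2$. ∎
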